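# Sharp iteration bounds for the relaxed CQ algorithm on a line and the discrete Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the unknown is one real number, the relaxed CQ algorithm with the self-adaptive step size and $\rho_n=2$ coincides with the discrete Newton (Dinkelbach) method. We determine its worst-case number of iterations, including the leading constant, for consistent problems in which $Q\subset\mathbb R^m$ is a polyhedron with normals in $\{0,\pm1\}^m$ and affine or submodular right-hand sides. The operator is an arbitrary real vector. If the right-hand sides depend affinely on the normals, the number is $(\frac14+o(1))m\log_2m$. This case contains linear fractional combinatorial optimization, where the previous bound was $O(m^2\log m)$. If the normals and the operator are also nonnegative, the number is $(\frac12+o(1))m\log m/\log\log m$. For submodular polyhedra it is $(\frac14+o(1))m^2$. In that case, every deterministic method that requests half-spaces only on the range of the operator needs $\lfloor m^2/4\rfloor$ requests in the worst case to find the nearest solution.

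**Keywords:** split feasibility problem; relaxed CQ algorithm; discrete Newton method; inertial method; submodular polyhedron

**Mathematics Subject Classification:** 65K10, 90C25, 90C27, 90C32

## 1. Introduction

Let $C\subset H_1$ and $Q\subset H_2$ be closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [1] asks for a point of
$$\Delta=\{x\in C:Ax\in Q\}.\tag{1.1}$$
Byrne's CQ algorithm [2] uses projections onto both sets and a bound on $\|A\|$. For $Q=\{y:\varphi(y)\le0\}$, Yang [3], following Fukushima [4], used instead the half-space
$$Q_n=\{y:\varphi(Ax_n)+\langle\chi_n,y-Ax_n\rangle\le0\},\qquad \chi_n\in\partial\varphi(Ax_n),$$
and a similar half-space $C_n\supset C$. With the step size of López et al. [5], the iteration is
$$x_{n+1}=P_{C_n}\big(x_n-\tau_nA^*(I-P_{Q_n})Ax_n\big),\qquad \tau_n=\frac{\rho_n\|(I-P_{Q_n})Ax_n\|^2}{2\|A^*(I-P_{Q_n})Ax_n\|^2}.\tag{1.2}$$

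Wang, Huang, Jiang, Xu and Wang [6] combined (1.2) with inertia, a demicontractive mapping and a hybrid descent step, and proved strong convergence. In their second experiment, $H_1=\mathbb R$ and $Q$ is an $\ell_1$-ball, and passing to half-spaces costs no extra iterations. This suggests two questions. Can the number of half-spaces, and not only the step size rule, be made independent of the size and conditioning of $A$? Can inertia reduce that number?

We study these questions in the geometry of that experiment. Let $H_1=C=\mathbb R$, let $Ax=xa$ with $a\in\mathbb R^m$, and let
$$\varphi(y)=\max_{\chi\in\mathcal X}\big(\langle\chi,y\rangle-b(\chi)\big),\tag{1.3}$$
where $\mathcal X\subset\mathbb Z^m$ is finite, possibly of exponential size. If $\chi_n\in\mathcal X$ attains the maximum at $Ax_n\notin Q$ and $\rho_n=2$, then (1.2) becomes
$$x_{n+1}=x_n-\frac{\varphi(Ax_n)}{\langle a,\chi_n\rangle}=\frac{b(\chi_n)}{\langle a,\chi_n\rangle}.\tag{1.4}$$
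This is the discrete Newton method, also called Dinkelbach's method [7].

When $\mathcal X\subset\{0,1\}^m$, $b$ is linear and the denominators are positive, (1.4) is the standard method for minimizing $b(\chi)/\langle a,\chi\rangle$ over $\mathcal X$. Radzik [8, 9] bounded its number of iterations in terms of $m$ alone, obtaining $O(m^2\log^2m)$. Wang, Yang and Zhang [10] improved this to $O(m^2\log m)$, the best bound known to us. Dadush, Koh, Natura and Végh [11] obtained $O(m\log m)$ for a modified method, which tries the inertial point $2x_{n+1}-x_n$ after each step.

When $b$ is submodular, (1.4) performs line search in a submodular polyhedron. For $a\ge0$, a linear bound follows from the work of Topkis [12]. For general $a$, Goemans, Gupta and Jaillet [13] proved the bound $m^2+O(m\log^2m)$. They showed that the chains of sets in their analysis can have quadratic length, but we know of no earlier quadratic lower bound for the method itself.

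A closely related method keeps two half-spaces and minimizes the violation $\varphi(Ax)$. It is used for Lagrangian relaxation with one side constraint [14, 15]. Jüttner et al. [16] bounded its iterations by $O(m\log^3m)$ for shortest paths, and Jüttner [17] proved a strongly polynomial bound for general $0/1$ families with linear $b$.

Our results are as follows. Problems for (1.4) are assumed consistent, and all logarithms have base 2.

(1) For $\mathcal X\subset\{0,\pm1\}^m$ and affine $b$, the worst-case number of iterations of (1.4) is $\frac14m\log m+O(m\log\log m)$. The same holds for the method with two half-spaces. The inertial method of [11] also needs order $m\log m$ iterations, so it does not improve the worst-case order.

(2) If in addition $\mathcal X\subset\{0,1\}^m$ and $a\ge0$, the worst case of (1.4) is $(\frac12+o(1))m\log m/\log\log m$.

(3) For submodular $b$, the worst case of (1.4) is $\frac14m^2+O(m\log^2m)$. No deterministic method that evaluates $\varphi$ only on the range of $A$ finds the nearest solution with a smaller leading constant, whatever inertia, step sizes or memory it uses.

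The main new idea is to compare two Gram determinants formed from the half-spaces that the method has yet to visit. One is planar and changes geometrically. The other is formed from integer vectors and limits how long this can continue.

The geometric decay is a form of the area arguments in [8, 15], and determinant potentials are familiar from least squares [18]. The lower bounds in (1) and (2) use Lindström's coin-weighing vectors [19]. The upper bound in (3) refines the argument of [13].

## 2. Preliminaries

We identify subsets of $\{1,\dots,m\}$ with their indicator vectors and write $a(S)=\sum_{i\in S}a_i$. Arithmetic is exact.

**Definition 2.1.** The *pieces* of $\psi(x)=\varphi(xa)$ are the affine functions $\ell_\chi(x)=\langle a,\chi\rangle x-b(\chi)$, $\chi\in\mathcal X$. A piece is *maximal* at $x$ if its value there is $\psi(x)$. A *query* at $x$ returns $\chi$ and $\ell_\chi$ for some maximal piece.

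**Definition 2.2.** A set function $F$ is *submodular* if $F(X\cup Y)+F(X\cap Y)\le F(X)+F(Y)$ for all $X,Y$.

We identify an affine function $v$ on $\mathbb R$ with the vector $(v',v(0))\in\mathbb R^2$. The determinant of two such vectors is
$$[v,w]=v'w(x)-w'v(x),$$
for any $x$. If $v$ and $w$ have roots $t_v$ and $t_w$, then $[v,w]=v'w'(t_v-t_w)$.

**Lemma 2.1.** *Let $u_1,\dots,u_J\in\mathbb Z^r$ satisfy $\|u_n\|^2\le\sigma$. Call $n$ new if $u_n\notin\operatorname{span}\{u_k:k>n\}$. For every other $n$, put*
$$\lambda_n=\min\Big\{\sum_{k>n}t_k^2:\ u_n=\sum_{k>n}t_ku_k\Big\}.$$
*Then $\prod_{n\text{ not new}}(1+\lambda_n)\le(1+\sigma J/r)^r$.*

*Proof.* Let $W_n=\sum_{k\ge n}u_ku_k^{\mathsf T}$, with $W_{J+1}=0$. For $\varepsilon>0$, the rank-one update formula gives
$$\det(\varepsilon I+W_1)=\varepsilon^r\prod_{n=1}^J\big(1+u_n^{\mathsf T}(\varepsilon I+W_{n+1})^{-1}u_n\big).$$
Let $\varepsilon\downarrow0$. If $n$ is not new, its factor tends to $1+\lambda_n$. If $n$ is new, $\varepsilon$ times its factor tends to $\delta_n^2$, where $\delta_n$ is the distance from $u_n$ to the span of the later vectors. The number of new indices is the rank of $W_1$. Hence the product of the nonzero eigenvalues of $W_1$ equals
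$$\prod_{n\text{ new}}\delta_n^2\prod_{n\text{ not new}}(1+\lambda_n).$$
The first product is the Gram determinant of the new vectors, so it is a positive integer. The product of the nonzero eigenvalues is at most $\det(I+W_1)\le(1+\operatorname{tr}W_1/r)^r$. □

**Lemma 2.2** ([19])**.** *Let $M\ge2$. For $1\le j<M$, let $w_j$ be the number of ones in the binary expansion of $M-j$. There are vectors $e_{j,i}\in\{0,1\}^M$, indexed by the integers $1\le i\le2^{w_j-1}$, and linear functionals $\Lambda^\varepsilon$ on $\mathbb R^M$ such that*
$$\Lambda^\varepsilon(e_{j,i})=\varepsilon^j\big(i+O(\varepsilon)\big)\qquad(\varepsilon\downarrow0,\ M\text{ fixed}).$$
*Moreover, $w_j\le\log M$ and $\sum_jw_j\ge\frac12M\log M-M$.*

*Proof.* Index the coordinates by $0,\dots,M-1$, each regarded as the set of positions of its binary ones. This family is closed under taking subsets, so $2^{w_j}\le M$. Let $T_j$ correspond to $M-j$, and put
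$$\Lambda_j(e)=\sum_{S\subset T_j}(-1)^{|S|}e(S).$$
Choose $i$ subsets of $T_j$ of even size. Let $e_{j,i}(S)=1$ if $S\cap T_j$ is one of them, and $e_{j,i}(S)=0$ otherwise. Then $\Lambda_j(e_{j,i})=i$.

If $k<j$, then $T_k\not\subset T_j$. Toggling an element of $T_k\setminus T_j$ cancels the terms of $\Lambda_k(e_{j,i})$ in pairs. Thus $\Lambda^\varepsilon=\sum_k\varepsilon^k\Lambda_k$ has the stated property.

Finally, for $2^k\le M$, at least $(M-2^k)/2$ of the integers $0,\dots,M-1$ have a one in position $k$. Summing over $k$ gives the last inequality. □

The next lemma is a version of a lemma of Goemans; see [9], and [13] for its tightness.

**Lemma 2.3.** *If $z_1,\dots,z_J\in\{0,1\}^m$ and $0<\langle a,z_{i+1}\rangle\le\frac12\langle a,z_i\rangle$ for $i<J$, then $J=O(m\log m)$.*

*Proof.* The $2^J$ subset sums of the $z_i$ have distinct inner products with $a$ and lie in $\{0,\dots,J\}^m$. Hence $2^J\le(J+1)^m$. □

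**Lemma 2.4** (cf. [13])**.** *Let $F\ge0$ be submodular on the subsets of $\{1,\dots,m\}$. For a nonempty family $\mathcal G$ of sets, let $F^*(\mathcal G)$ be the maximum of $F$ over the sets generated from $\mathcal G$ by unions and intersections. Then*
$$F^*(\mathcal G)\le m^2\max_{S\in\mathcal G}F(S),\qquad F^*(\mathcal G\cup\{S\})\le F(S)+2F^*(\mathcal G).$$

*Proof.* Both $F(X\cup Y)$ and $F(X\cap Y)$ are at most $F(X)+F(Y)$. Every generated set is a union of intersections of generators, and each union or intersection can be shortened to at most $m$ terms. This proves the first inequality.

For the second, collect the terms that involve $S$. A generated set then has one of the forms $S$, $X$, $S\cap Y$, $X\cup S$ or $X\cup(S\cap Y)$, where $X$ and $Y$ are generated by $\mathcal G$. □

## 3. Results

In this section $Q$ is given by (1.3), so $\Delta=\{x:\psi(x)\le0\}$. We consider three conditions.

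(C$_1$) $\mathcal X\subset\{0,\pm1\}^m$, and $b$ is the restriction of an affine function.

(C$_2$) Condition (C$_1$) holds, $\mathcal X\subset\{0,1\}^m$ and $a\ge0$.

(C$_3$) $\mathcal X=\{0,1\}^m$, and $b$ is submodular.

---

**Algorithm 1** (one half-space; $\Delta\ne\emptyset$)

**Initialization:** Choose $x_1\in\mathbb R$ and set $n=1$.

**Step 1.** Query $x_n$. Let $\ell_n$ be the returned piece, $g_n$ its slope and $h_n=\ell_n(x_n)$. If $h_n\le0$, stop.

**Step 2.** Put $x_{n+1}=x_n-h_n/g_n$. Increase $n$ by one and return to Step 1.

---

**Algorithm 2** (two half-spaces; $\Delta$ may be empty)

**Initialization:** Take $\alpha_1<\beta_1$, a piece $L_1$ maximal at $\alpha_1$ with slope at most zero, and a piece $R_1$ maximal at $\beta_1$ with positive slope. Set $n=1$.

**Step 1.** Query the point $y_n$ at which $L_n=R_n$. Let $\hat\ell_n$ be the returned piece and $\eta_n=\hat\ell_n(y_n)-L_n(y_n)$. If $\eta_n=0$, stop; $y_n$ minimizes $\psi$.

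**Step 2.** If $\hat\ell_n$ has positive slope, replace $(R_n,\beta_n)$ by $(\hat\ell_n,y_n)$. Otherwise replace $(L_n,\alpha_n)$ by $(\hat\ell_n,y_n)$. Keep the other pair, increase $n$ by one and return to Step 1.

---

An *iteration* is an execution of Step 2. Let $N_i(m)$ be the largest number of iterations of Algorithm 1 under (C$_i$), over all consistent data, starting points and choices of maximal pieces.

In Algorithm 1 we may assume that $x_1$ lies to the right of $\Delta$, after changing the signs of $x$ and $a$ if necessary. Under (C$_2$), no change is needed when $x_1\notin\Delta$. If $h_n>0$ and $z\in\Delta$, then $\ell_n(z)\le0<\ell_n(x_n)$. By induction, $g_n>0$ and $z\le x_{n+1}<x_n$.

For two successive iterations, $\ell_{n+1}(x_n)\le h_n$ gives Radzik's inequality [8]:
$$\frac{h_{n+1}}{h_n}+\frac{g_{n+1}}{g_n}\le1.\tag{3.1}$$
The slopes therefore decrease strictly, and Algorithm 1 stops at $P_\Delta x_1$.

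A run of Algorithm 1 with $N\ge1$ iterations is also a run of Algorithm 2 with $N-1$ iterations. To see this, add the zero function to the pieces and take $L_1=0$, $\alpha_1\in\Delta$, $R_1=\ell_1$ and $\beta_1=x_1$. Then
$$L_n=0,\qquad R_n=\ell_n,\qquad y_n=x_{n+1},\qquad \eta_n=h_{n+1}\quad(n<N).\tag{3.2}$$

We begin with a planar estimate, valid for any finite family of pieces.

**Lemma 3.1.** *Algorithm 2 terminates. Suppose that it makes $K\ge1$ iterations. Put $c_n=R_n-L_n$ for $n\le K+1$ and $c_{K+2}=0$. Let $G_n$ be the slope of $c_n$, and define*
$$D_n=G_n\eta_n,\qquad v_n=c_n-c_{n+1},\qquad \Gamma_n=\sum_{n\le j<k\le K+1}[v_j,v_k]^2.$$
*Then*

(i) *$D_k\le4^{n+1-k}D_n$ for $n<k\le K$;*

(ii) *$0<\Gamma_n\le3D_n^2$ for $n\le K$;*

(iii) *$\Gamma_n\ge D_{n+2}^2$ for $n\le K-2$.*

*Proof.* Maximality at the endpoints gives $y_n\in[\alpha_n,\beta_n]$, with $y_n$ in the interior if $\eta_n>0$.

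If $R_n$ is replaced, then $v_n=R_n-\hat\ell_n$ has positive slope and its root lies in $(y_n,\beta_n]$. If $L_n$ is replaced, then $v_n=\hat\ell_n-L_n$ has positive slope and its root lies in $[\alpha_n,y_n)$. In both cases $G_{n+1}<G_n$, which proves termination. The arguments below use only maximality and $G_n>0$, so the two cases are symmetric under reflection.

(i) For $n\le K$, put
$$p=\frac1{y_n-\alpha_n},\qquad q=\frac1{\beta_n-y_n},\qquad \Phi_n=\frac{G_n^2}{p+q}.$$
Write $(\hat\ell_n-L_n)(x)=\eta_n+\sigma(x-y_n)$. Maximality at $\alpha_n$ and $\beta_n$ gives
$$\sigma\ge\eta_np,\qquad G_n-\sigma\ge\eta_nq.$$
Adding these inequalities shows that $D_n\le\Phi_n$.

Suppose that $n<K$ and, by symmetry, that $R_n$ is replaced. Then $G_{n+1}=\sigma$ and $y_{n+1}=y_n-\eta_n/\sigma$. The next values of $p$ and $q$ are $p\sigma/(\sigma-\eta_np)$ and $\sigma/\eta_n$. Consequently,
$$\Phi_{n+1}=\eta_n(\sigma-\eta_np)\le\eta_n\big(G_n-\eta_n(p+q)\big)=D_n-\frac{D_n^2}{\Phi_n}\le\min\Big\{D_n,\frac{\Phi_n}4\Big\}.$$
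Thus $D_k\le\Phi_k\le4^{n+1-k}\Phi_{n+1}\le4^{n+1-k}D_n$.

(ii) Fix $j\le K$. All $v_k$ with $k>j$ have positive slopes and roots in $[\alpha_{j+1},\beta_{j+1}]$. This interval lies on one side of the root of $v_j$, so the numbers $[v_j,v_k]$ have a common sign. Hence
$$\sum_{k>j}|[v_j,v_k]|=|[v_j,c_{j+1}]|=|[c_j,c_{j+1}]|=D_j,$$
where the last determinant is evaluated at $y_j$. It follows from (i) that
$$0<D_K^2=\Gamma_K\le\Gamma_n\le\sum_{j=n}^KD_j^2\le3D_n^2.$$

(iii) Among $n,n+1,n+2$, choose $j<k$ at which the same side is replaced, with $k-j$ minimal. Assume that it is the right side. Then $v_k=\hat\ell_j-\hat\ell_k$, and
$$v_j(y_j)=-\eta_j,\qquad v_k(y_j)\ge0,\qquad v_k(y_k)=-\eta_k.$$
Evaluating the determinant at $y_j$, we obtain
$$[v_j,v_k]\ge v_k'\eta_j\ge\frac{\eta_k\eta_j}{y_j-y_k}.$$
The function $L_k-L_j$ is either zero or $v_{j+1}$, and in both cases it is nonnegative at $y_j$. Therefore
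$$G_k(y_j-y_k)=\hat\ell_j(y_j)-L_k(y_j)\le\eta_j.$$
This gives $[v_j,v_k]\ge D_k\ge D_{n+2}$. □

**Theorem 3.1.** *Let $b$ be affine, and let $\mathcal X\subset\mathbb Z^m$ satisfy $\|\chi\|^2\le s$ for all $\chi\in\mathcal X$, where $s\ge1$. For every $a\in\mathbb R^m$, each of Algorithms 1 and 2 makes at most*
$$(m+1)\Big(7+\frac14\log\big(s\log(2s)\big)\Big)$$
*iterations.*

*Proof.* By (3.2), it suffices to bound $K+1$ for a run of Algorithm 2 with $K\ge1$ iterations, allowing the zero function as an extra piece.

Put $r=m+1$. Since $b$ is affine, there is a linear map $\pi$ from $\mathbb R^r$ to the affine functions with $\pi(\chi,1)=\ell_\chi$. Each $v_n$ is a difference of two pieces. Hence
$$v_n=\pi(u_n),\qquad u_n\in\mathbb Z^r,\qquad\|u_n\|^2\le4s\qquad(1\le n\le K+1).$$

Apply Lemma 2.1 to these vectors. At most $r$ indices are new. They include $K$ and $K+1$, because $[v_K,v_{K+1}]\ne0$. The other indices form at most $r$ maximal blocks $\{i,\dots,j-1\}$, each with $j\le K$.

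By the Cauchy–Binet formula, $\Gamma_n=\det\sum_{k\ge n}v_kv_k^{\mathsf T}$. Every linear relation among the $u_k$ also holds among the $v_k$. Thus, if $n$ is not new,
$$\frac{\Gamma_n}{\Gamma_{n+1}}=1+\min\Big\{\sum_{k>n}t_k^2:\ v_n=\sum_{k>n}t_kv_k\Big\}\le1+\lambda_n.$$
Lemma 2.1 now gives
$$\prod_{\text{blocks}}\frac{\Gamma_i}{\Gamma_j}\le\Big(1+\frac{4s(K+1)}r\Big)^r.\tag{3.3}$$

Every factor on the left is at least one. If $j\ge i+3$, Lemma 3.1 gives
$$\frac{\Gamma_i}{\Gamma_j}\ge\frac13\Big(\frac{D_{i+2}}{D_j}\Big)^2\ge\frac13\,16^{j-i-3}.\tag{3.4}$$
So every block contributes at least $16^{j-i-4}$. The total length of the blocks is at least $K+1-r$, and the left side of (3.3) is therefore at least $16^{K+1-5r}$. For $\nu=(K+1)/r$, this means
$$\nu\le5+\tfrac14\log(1+4s\nu).$$

We may assume that $\nu\ge1$. Then $\nu\le\frac{23}4+\frac14\log s+\frac14\log\nu$. Using $\log\nu\le\nu$, we first obtain $\nu\le8\log(2s)$. Substituting this into the term $\log\nu$ proves the theorem. □

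For example, if $\mathcal X$ consists of paths, cycles or spanning trees of a graph with $m$ edges and $s\ge2$ vertices, both algorithms make $O(m\log s)$ iterations for arbitrary real edge weights.

For $\mu>0$, the *$\mu$-inertial version* of Algorithm 1 also queries
$$d_n=x_{n+1}+\mu(x_{n+1}-x_n)$$
in Step 2. It replaces $x_{n+1}$ by $d_n$ if the returned piece has positive value and positive slope, that is, if $d_n$ has not reached or passed $\Delta$. The method of [11] is the case $\mu=1$.

**Theorem 3.2.** *We have*
$$N_1(m)=\tfrac14m\log m+O(m\log\log m),$$
*and the same formula holds for the worst case of Algorithm 2 under* (C$_1$). *For each fixed $\mu>0$, the $\mu$-inertial version of Algorithm 1 needs $\Omega(m\log m)$ iterations in the worst case. All three lower bounds hold with $\mathcal X\subset\{0,1\}^m$ and linear $b$.*

*Proof.* The upper bounds follow from Theorem 3.1 with $s=m$.

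For the lower bounds, apply Lemma 2.2 with $M=\lfloor m/2\rfloor$, leaving one coordinate unused if $m$ is odd. Define $a$ and $b$ by
$$\langle a,(e,\tilde e)\rangle=\Lambda^\varepsilon(e),\qquad b(e,\tilde e)=\Lambda^{\varepsilon^2}(\tilde e).$$
Take strictly increasing sequences of positive integers $(\gamma_t)_{t\ge1}$ and $(\xi_t)_{t\ge1}$ such that
$$\gamma_k(\xi_{t+1}-\xi_k)<\gamma_t(\xi_{t+1}-\xi_t)\qquad(k<t).\tag{3.5}$$
Let $\mathcal X$ consist of the vectors $(e_{j,\gamma_t},e_{j,\gamma_t\xi_t})$ with $\gamma_t\xi_t\le2^{w_j-1}$. The piece with index $(j,t)$ has slope $\varepsilon^j(\gamma_t+O(\varepsilon))$ and root $\varepsilon^j(\xi_t+O(\varepsilon))$.

List the pieces by increasing $j$, and for equal $j$ by decreasing $t$. For small $\varepsilon$, slopes and roots are positive and decrease strictly along the list. In particular, $0\in\Delta$.

We claim that Algorithm 1, started at $x_1=1$, visits the whole list. Let $(j,t)$ be the next piece in the list and $x$ the current iterate. The earlier pieces are nonpositive at $x$. There are two cases.

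- If $(j,t)$ is the first piece with this $j$, then $\varepsilon^j/x=O(\varepsilon)$. The piece $(j,k)$ has value $\varepsilon^jx(\gamma_k+O(\varepsilon))$, and pieces with larger first index have value $O(\varepsilon^{j+1}x)$.
- Otherwise, $x=\varepsilon^j(\xi_{t+1}+O(\varepsilon))$. The piece $(j,k)$ has value $\varepsilon^{2j}\big(\gamma_k(\xi_{t+1}-\xi_k)+O(\varepsilon)\big)$, and pieces with larger first index have value $O(\varepsilon^{2j+1})$.

By the monotonicity of $(\gamma_t)$ in the first case and by (3.5) in the second, $(j,t)$ is the unique maximal piece for small $\varepsilon$. This proves the claim.

Now choose $\gamma_t=t2^t$ and $\xi_t=t$. Condition (3.5) follows from $t-k+1\le2^{t-k}$. For each $j$, at least $w_j-2\log w_j-2$ values of $t$ satisfy $t^22^t\le2^{w_j-1}$. By Lemma 2.2, the list has length at least
$$\tfrac12M\log M-O(M\log\log M)=\tfrac14m\log m-O(m\log\log m).$$
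Adding $0$ to $\mathcal X$ and using (3.2) gives the lower bound for Algorithm 2.

For the inertial version, fix an integer $B>1+1/\mu$ and choose $\gamma_t=2^t$ and $\xi_t=B^t$. Condition (3.5) holds because $2^{t-1}B^{t+1}\le2^t(B^{t+1}-B^t)$. For small $\varepsilon$, all iterates satisfy $x_{n+1}/x_n<\mu/(1+\mu)$. Thus every $d_n$ is negative, lies in $\Delta$ and is rejected. The number of iterations is
$$\sum_j\Big\lfloor\frac{w_j-1}{\log(2B)}\Big\rfloor=\Omega(m\log m).\qquad\square$$

In many applications the entries of $a$ are lengths or times, and hence nonnegative. The worst case is then slightly smaller, but still superlinear.

**Theorem 3.3.** *We have*
$$N_2(m)=\Big(\frac12+o(1)\Big)\frac{m\log m}{\log\log m}.$$

*Proof.* *Upper bound.* Consider a run with $N\ge2$ iterations, and put $\theta_k=1-g_{k+1}/g_k$ for $k<N$. We first show that
$$\sum_{k<N}\theta_k\le2m.\tag{3.6}$$

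Assume that $a_1\le\dots\le a_m$, and put $\sigma_i=a_1+\dots+a_i$ and $\sigma_0=0$. For a slope $g=a(S)>0$, let $i(g)$ be the least $i$ with $g\le\sigma_i$. With this $i$ we have $g>\sigma_{i-1}$, so $S$ contains an index at least $i$. Hence $g\ge a_i$, and $\sigma_i/2<g\le\sigma_i$.

The index $i(g_k)$ changes at most $m$ times, and each change contributes at most one to (3.6). The steps in which the index stays equal to $i$ contribute at most $(2/\sigma_i)\sum(g_k-g_{k+1})\le1$. This proves (3.6).

Return to the proof of Theorem 3.1, with $s=m$ and $K=N-1$. By (3.2), $D_n=g_nh_{n+1}$. For a block with $j\ge i+3$, inequality (3.1) gives
$$\frac{D_{i+2}}{D_j}\ge\frac{h_{i+3}}{h_{j+1}}\ge\prod_{k=i+3}^j\theta_k^{-1}.$$
These ranges of $k$ are disjoint, and their union $I$ has $J\ge N-3(m+1)$ elements. We may assume that $J\ge m\log m/(2\log\log m)$, since otherwise there is nothing to prove.

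By the arithmetic–geometric mean inequality, (3.6), (3.4) and (3.3),
$$\Big(\frac J{2m}\Big)^{2J}\le\prod_{k\in I}\theta_k^{-2}\le(3+12N)^{m+1}.$$
Since $N=O(m\log m)$, the logarithm of the right side is at most $(1+o(1))m\log m$. Also, $\log(J/2m)\ge(1-o(1))\log\log m$. The upper bound follows.

*Lower bound.* Let $m$ be large. Put $m'=\lceil m/\log\log m\rceil$ and $M=m-m'$. Let $B$ be the power of two in $[\log m,2\log m)$, and put
$$N=\Big\lfloor\frac{\frac12M\log M-2M}{\log(8B)}\Big\rfloor=\Big(\frac12-o(1)\Big)\frac{m\log m}{\log\log m}.$$
Let $a$ vanish on the first $M$ coordinates and equal $1,2,\dots,2^{m'-1}$ on the others. Let $b$ be $\Lambda^\varepsilon$ applied to the first $M$ coordinates.

The integers $i2^t$ with $B\le i<2B$ and $0\le t<m'-\log B$ are subset sums of $a$, and there are more than $N$ of them. The largest $N$, in decreasing order, satisfy
$$\frac12\le\frac{g_{k+1}}{g_k}\le1-\frac1{2B}.$$
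By Lemma 2.2, there are at least $N$ vectors $e_{j,i}$ in which $i$ is a power of $8B$. For small $\varepsilon$, they give positive values $b_1,\dots,b_N$ of $b$ with $b_{k+1}\le b_k/(4B)$.

Since $a$ and $b$ use disjoint coordinates, we can choose $\mathcal X\subset\{0,1\}^m$ whose pieces are exactly $g_kx-b_k$, $1\le k\le N$. Put $z_k=b_k/g_k$ and $z_0=2Bz_1$. Then $z_k\le z_{k-1}/(2B)$. At $z_{k-1}$, the pieces before the $k$th are nonpositive, while for $l>k$,
$$g_k(z_{k-1}-z_k)\ge\Big(1-\frac1{2B}\Big)g_kz_{k-1}\ge g_lz_{k-1}>g_l(z_{k-1}-z_l).$$
So Algorithm 1, started at $z_0$, visits all $N$ pieces. □

**Theorem 3.4.** *For $m\ge2$,*
$$\lfloor m^2/4\rfloor\le N_3(m)\le m^2/4+O(m\log^2m).$$
*Moreover, there is a vector $a\in\mathbb Z^m$ with the following property. Suppose that a deterministic method knows $a$, learns about $b$ only through queries at points of $\mathbb R$, and makes fewer than $\lfloor m^2/4\rfloor$ queries. Then it fails to output $P_\Delta(1)$ for some directed cut function $b$ and some valid answers to its queries.*

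*Proof.* *Upper bound.* Consider a run with $N$ iterations, and let $S_n$ be the set that defines $\ell_n$. Call $k<N$ *steep* if $g_{k+1}<\frac78g_k$. Since $(7/8)^6<1/2$, Lemma 2.3 applied to every sixth steep index shows that there are $O(m\log m)$ steep indices. If $k<N$ is not steep, (3.1) gives
$$h_{k+1}\le\frac{h_k}8,\qquad x_{k+1}-x_{k+2}\le\frac{x_k-x_{k+1}}7.\tag{3.7}$$

Put $\kappa=\lceil\log m\rceil$. Call $n$ *regular* if $t:=n+\kappa+2\le N$ and none of $n+1,\dots,t-1$ is steep. All but $O(m\log^2m)$ indices are regular.

Fix a regular $n$. The function
$$F(S)=h_t-\ell_S(x_t)$$
is nonnegative and submodular, and $F(S_k)=h_t+g_k(x_{k+1}-x_t)$. In particular,
$$F(S_n)\ge g_n\frac{h_{n+1}}{g_{n+1}}\ge h_{n+1},\qquad F(S_k)\le h_t\quad(t\le k\le N).$$
For $n<k<t$, (3.7) gives
$$F(S_k)\le h_{k+1}+\frac76\,g_k\frac{h_{k+1}}{g_{k+1}}\le\frac73h_{k+1}.$$

Apply the first inequality of Lemma 2.4 to $\{S_t,\dots,S_N\}$, and then add $S_{t-1},\dots,S_{n+1}$ one at a time. Every set $T$ generated by $S_{n+1},\dots,S_N$ satisfies
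$$\begin{aligned}
F(T)&\le\frac73\sum_{k=n+1}^{t-1}2^{k-n-1}h_{k+1}+2^{\kappa+1}m^2h_t\\
&\le\Big(\frac{28}9+2m^24^{-\kappa}\Big)h_{n+2}<8h_{n+2}\le F(S_n).
\end{aligned}\tag{3.8}$$

Let $P=\{i:a_i>0\}$. Let $P'$ consist of the other indices and one extra symbol that belongs to no $S_k$. Say that $S_k$ *separates* $(u,v)\in P\times P'$ if $u\in S_k$ and $v\notin S_k$. We claim that some pair is separated by $S_n$ and by no later set.

Suppose not. The set $S_n\cap P$ is nonempty because $g_n>0$. For each $u\in S_n\cap P$ and $v\in P'\setminus S_n$, choose a later set $S_{k(u,v)}$ that separates $(u,v)$, and put
$$T=\bigcup_{u\in S_n\cap P}\ \bigcap_{v\in P'\setminus S_n}S_{k(u,v)}.$$
Then $T\supset S_n\cap P$ and $T\cap P'\subset S_n$, so $a(T)\ge a(S_n)$. Since $\ell_T(x_n)\le\ell_n(x_n)$ and $x_t<x_n$, we get $\ell_T(x_t)\le\ell_n(x_t)$. Thus $F(T)\ge F(S_n)$, contrary to (3.8).

Each pair has at most one last separating set. Hence there are at most $|P||P'|\le(m+1)^2/4$ regular indices, which proves the upper bound.

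*Lower bound.* Put $k=\lfloor m/2\rfloor$, $l=\lceil m/2\rceil$ and $N=kl=\lfloor m^2/4\rfloor$. Name the elements $u_1,\dots,u_k,v_1,\dots,v_l$, and set
$$a(u_i)=l,\qquad a(v_j)=-1\quad(j<l),\qquad a(v_l)=-N.$$
Form a network with *chain arcs* $u_{i+1}\to u_i$ and $v_{j+1}\to v_j$ of capacity one, and arcs $u_i\to v_j$ of capacities $\omega_{ij}>0$. Let $b(S)$ be the total capacity of the arcs leaving $S$. This function is nonnegative and submodular.

For $1\le i\le k$ and $1\le j\le l$, put $S_{ij}=\{u_1,\dots,u_i,v_1,\dots,v_{j-1}\}$. Then
$$a(S_{ij})=il-j+1,\qquad b(S_{ij})=\sum_{i'\le i,\ j'\ge j}\omega_{i'j'}.\tag{3.9}$$
These sets have the slopes $1,\dots,N$, each exactly once. Let $f_g$ denote the value of $b$ on the one with slope $g$.

Any numbers satisfying
$$0<f_g\le\frac{f_{g+1}}{2N}\quad(1\le g\le N),\qquad f_{N+1}=1,\tag{3.10}$$
can be realized. Indeed, the system (3.9) is triangular when ordered by slope, and $f_g>\sum_{g'<g}f_{g'}$. Solving it in order of increasing $g$ gives a capacity in $(0,f_g]$ at each stage.

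Let $y>0$. If a chain arc leaves $S$, then $\ell_S(y)\le Ny-1<Ny-f_N$, so $\ell_S$ is not maximal at $y$. If no chain arc leaves $S$, then either $S$ is one of the $S_{ij}$ or $a(S)\le0$. For $y\le0$, the set $V=\{v_1,\dots,v_l\}$ gives a maximal piece, because it has the least slope and $b(V)=0$. It follows that $\Delta=[0,f_1]$ and $P_\Delta(1)=f_1$.

We now choose the $f_g$ while the method runs. Let $y$ be its $n$th query, where $n<N$, and put $g=N+1-n$.

- If $y\le0$, fix $f_g=f_{g+1}/(2N)$ and return $V$.
- If $y>0$, fix $f_g=\min\{f_{g+1},y\}/(2N)$. Then $gy-f_g>(g-1)y$, so no piece with slope below $g$ is maximal at $y$. Return the best of the $S_{ij}$ with slope at least $g$; their pieces are already fixed.

The answers remain valid for every completion satisfying (3.10). When the method stops, $f_1$ is still free, and we choose it different from the output. Applying this to Algorithm 1, stopped after $N-1$ queries, gives $N_3(m)\ge N$. □

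**Remark 3.1.** Since $f_1$ can be arbitrarily small, the same number of queries is needed to approximate $P_\Delta(1)$ within any prescribed factor.

**Remark 3.2.** The lower bound for all methods has no analogue of order $m\log m$ under (C$_1$) when $a$ and $b$ are known. One can list the at most $3^m$ possible roots and bisect the list with $O(m)$ queries, although forming this list takes exponential time.

## 4. Numerical examples

The following values are exact.

**Example 4.1.** In [6, Example 4.2], $a=(2,-3,4)^{\mathsf T}$ and $Q$ is the $\ell_1$-ball of radius 3. Condition (C$_1$) holds with $\mathcal X=\{0,\pm1\}^3$ and $b\equiv3$. Here $\psi(x)=9|x|-3$. From $x_1=1$, Algorithm 1 reaches $P_\Delta x_1=1/3$ with a single half-space. Both points lie in the interval $C=[-2,6]$ used there.

**Example 4.2.** Take the network in the proof of Theorem 3.4 with $k=2$ and $l=3$, so that $m=5$ and $a=(3,3,-1,-1,-6)^{\mathsf T}$. To keep the data integral, give the chain arcs capacity 2000 and set
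$$(\omega_{ij})=\begin{pmatrix}11&3&1\\1620&258&63\end{pmatrix}.$$
Table 1 shows that Algorithm 1 makes $6=\lfloor5^2/4\rfloor$ iterations from $x_1=1957$. Every inertial point $2x_{n+1}-x_n$ is nonpositive and is rejected.

**Table 1.** Algorithm 1 for Example 4.2.

| $n$ | $x_n$ | $S_n$ | $g_n$ | $b(S_n)$ | $h_n$ |
|---|---|---|---|---|---|
| 1 | 1957 | $\{u_1,u_2\}$ | 6 | 1956 | 9786 |
| 2 | 326 | $\{u_1,u_2,v_1\}$ | 5 | 325 | 1305 |
| 3 | 65 | $\{u_1,u_2,v_1,v_2\}$ | 4 | 64 | 196 |
| 4 | 16 | $\{u_1\}$ | 3 | 15 | 33 |
| 5 | 5 | $\{u_1,v_1\}$ | 2 | 4 | 6 |
| 6 | 2 | $\{u_1,v_1,v_2\}$ | 1 | 1 | 1 |
| 7 | 1 | – | – | – | 0 |

## 5. Conclusions

We have determined the worst-case number of iterations of the discrete Newton method, with its leading constant, under each of the conditions (C$_1$)–(C$_3$). For affine right-hand sides, the unmodified method already has the order that was previously known only with inertia. For submodular right-hand sides, it is asymptotically optimal among deterministic methods that query only on the range of $A$.

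The upper bounds also apply to the constraint $Ax\in Q$ along any line $z+\mathbb Rd$ in a Hilbert space. Restriction to that line replaces $a$ by $Ad$ and $b(\chi)$ by $b(\chi)-\langle\chi,Az\rangle$, which preserves (C$_1$) and (C$_3$). They do not apply to the unrestricted iteration (1.2) in higher dimensions, which need not terminate. Known cutting-plane bounds for finding exact solutions there, such as [20], involve a condition number. It would be interesting to find an efficient method that avoids this dependence for the polyhedra studied here.

## Use of AI tools declaration

This article was written by an AI system.
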